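# Coordinate Descent for MCP/SCAD Penalized Least Squares Can Take Exponential Time Even on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent (CD) is a standard solver for MCP/SCAD penalized least squares. It is known to converge linearly, with unspecified constants. We show that noise in the data does not make these constants polynomial in the number $p$ of variables. There are designs with smallest singular value bounded below on which, with Gaussian noise and a regularization parameter of the usual order, CD needs $2^{\Omega(p)}$ sweeps with high probability. For the time spent away from the stationary points we prove a matching bound $2^{O(p)}$. A lower bound $2^{\Omega(\sqrt p)}$ survives arbitrary relative perturbations of the design of a fixed small size. A lower bound $2^{\Omega(p^{1/3})}$ survives inverse polynomial additive perturbations of its nonzero entries.

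## 1 Introduction

Let the data follow the linear model
$$b=Ax^{\natural}+\xi ,$$
where $A\in\mathbb R^{n\times p}$ has unit columns and $\xi$ is noise. The MCP [15] and SCAD [7] estimators are defined through
$$\min_{x\in\mathbb R^p}F(x)=\tfrac12\|Ax-b\|_2^2+\sum_{i=1}^p\rho(|x_i|).\tag{1.1}$$
Here $\rho(0)=0$, and

- $\rho'(t)=(\lambda-t/\tau)_+$ with $\tau>1$ for MCP;
- $\rho'(t)=\min\{\lambda,(\lambda\tau-t)_+/(\tau-1)\}$ with $\tau>2$ for SCAD.

Problem (1.1) is usually solved by cyclic CD [2, 10]. Jiao, Li, Liu and Lu [8] used the Kurdyka–Łojasiewicz exponent computed in [9] to prove that
$$\|x^k-x^*\|_2\le\eta\,\nu^k,\qquad \nu<1,\tag{1.2}$$
whenever the iterates have an accumulation point $x^*$. Their argument gives no estimate of $\eta$ and $\nu$. Explicit rates are known for a modified pathwise method under sparse eigenvalue conditions [16].

A single slow instance would say little about (1.2), because it might rely on a coincidence that the noise destroys. The relevant question is the one asked by smoothed analysis [14]: is $\log(\eta/\lambda)/(1-\nu)$ polynomial in $p$ with high probability?

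The discrete analogue suggests a positive answer. Single-flip local search for Max-Cut is coordinate descent for a quadratic on $\{\pm1\}^p$. It is exponential in the worst case. After perturbation of the edge weights, it is quasi-polynomial on every graph [3, 6] and polynomial on complete graphs [1].

In this paper we show that the answer is negative for both penalties and every $\tau$. CD started at zero needs the following numbers of sweeps to settle within distance $\lambda$ of its limit.

| perturbation of the design | noise $\Vert A^T\xi\Vert_\infty/\lambda$ | sweeps |
|---|---|---|
| none | small constant | $2^{\Omega(p)}$ |
| relative, small constant | small constant | $2^{\Omega(\sqrt p)}$ |
| additive on nonzero entries, $1/\mathrm{poly}(p)$ | $1/\mathrm{poly}(p)$ | $2^{\Omega(p^{1/3})}$ |

Each bound holds for every such perturbation of the design and almost every such noise vector. The reason is that CD removes the perturbation itself. Two correlated variables drift along an almost flat valley of $F$. Other variables detect the direction of the drift and switch on corrections of decreasing size. This bisection makes the slope and the curvature of the valley exponentially small, and CD must then cross the valley.

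The closest results concern discrete algorithms.

- Michel and Scott [11] prove a smoothed lower bound $2^{\Omega(\sqrt p)}$ for 3-flip local search. They also begin by cancelling the noise to exponential accuracy, but the cancelling moves are chosen by an adversary who sees the noise. Cyclic CD leaves no such choice.
- Christ and Yannakakis [4] prove a bound $2^{\Omega(p^{1/3})}$ for policy iteration under all inverse polynomial perturbations of the nonzero data. Our third model follows theirs, as does the idea of replacing exponentially small coefficients by gadgets.

Weights on separated scales are a familiar way to make symmetric networks compute [12]. In continuous optimization, the exponential bound of [5] for gradient descent randomizes the starting point and keeps the objective fixed. The lower bounds of [13] for cyclic CD on convex quadratics are polynomial in the dimension and the condition number. We know of no earlier superpolynomial smoothed lower bound for CD on (1.1).

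Section 2 contains the construction, the lower bounds (Theorem 2.1) and the upper bound (Theorem 2.2). Section 3 concludes.

## 2 Smoothed complexity analysis of CD

### 2.1 Coordinate descent

Put $W=I-A^TA$ and $h=A^Tb$. One sweep of CD performs, for $i=1,\dots,p$ in turn,
$$x_i\leftarrow S(c_i),\qquad c_i=h_i+\sum_jW_{ij}x_j ,$$
where $S(c)=\arg\min_t\frac12(t-c)^2+\rho(|t|)$. We call $c_i$ the *input* of coordinate $i$. We always take $x^0=0$ and write $x^k$ for the iterate after $k$ sweeps. The stationary points of $F$ are the points with $x_i=S(c_i)$ for all $i$.

Let $\kappa=1/\tau$ for MCP and $\kappa=1/(\tau-1)$ for SCAD, and put $\gamma=1/(1-\kappa)$. Each scalar problem is $(1-\kappa)$-strongly convex, so
$$F(x^k)-F(x^{k+1})\ge\tfrac1{2\gamma}\|x^{k+1}-x^k\|_2^2.\tag{2.1}$$
If $A$ has full column rank, the iterates are therefore bounded, and by [8] they converge to a point $x^*$. Define the *settling time*
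$$K=\min\{k_0:\ \|x^k-x^*\|_2<\lambda\ \text{ for all }k\ge k_0\}.$$
If $K\ge1$, any constants in (1.2) satisfy
$$\frac{\log(\eta/\lambda)}{1-\nu}\ge K-1.\tag{2.2}$$

By scaling we may take $\lambda=1$ in the construction. Put $(t_0,g)=(0,\gamma)$ for MCP and $(t_0,g)=(1,1)$ for SCAD. The map $S$ is nondecreasing and $\gamma$-Lipschitz. It vanishes on $[-1,1]$, is the identity for $|c|\ge\tau$, and satisfies $|S(c)-c|\le1$. Moreover,
$$S(1+u)=g\,u_+\qquad\text{for }|u|\le\min\{1,\tau-1\},\tag{2.3}$$
and the function $\psi(u)=S(1+t_0+u)-t_0$ satisfies
$$\psi(u)=\min\{\gamma u,\,1+u\}\quad\text{for }u\ge0,\qquad u\le\psi(u)\le0\quad\text{for }u\le0.\tag{2.4}$$

Throughout, $\epsilon=10^{-4}$, and $w>0$ is sufficiently small in terms of the penalty and $\tau$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the penalty and $\tau$.

### 2.2 Preliminaries on tuning programs

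We first describe the bisection abstractly. A point $Y$ moves with an unknown velocity $f(Y)=a+\mu Y$. Each time it reaches a neighbouring integer, an imprecise correction is added to $f$.

**Definition 2.1.** A *program* is a finite acyclic directed graph with one root, one sink and in-degrees at most $4$, together with the following data.

1. Each vertex has a height $H(v)\in\{-2,\dots,2\}$, and the root has height $0$. Each edge $e=(v,v')$ has a direction $\chi_e=H(v')-H(v)\in\{\pm1\}$. At most one edge of each direction leaves a vertex.
2. There is an initial slope $\mu_0\in[0,w^{13}]$.
3. Each edge has labels $\alpha_e\in\mathbb R$ and $\beta_e>0$ with
$$w^4\sqrt{\beta_e}\le|\alpha_e|\le10^5w^4\sqrt{\beta_e},\qquad\sum_e\sqrt{\beta_e}\le w^6.\tag{2.5}$$

**Definition 2.2.** A *run* is a path from the root with an affine function $f(Y)=a+\mu Y$ at each vertex, subject to three rules.

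1. At the root, $|a|\le w^{15}$ and $|\mu-\mu_0|\le w^{15}$.
2. The path leaves $v$ in a direction $\chi$ that is *open*, meaning $\chi f(H(v)+\chi\epsilon)>0$.
3. Traversing $e$ adds $\tilde\alpha-\tilde\beta Y$ to $f$, where $|\tilde\alpha/\alpha_e-1|\le\epsilon$ and $|\tilde\beta/\beta_e-1|\le\epsilon$.

The run is *exact* if $\mu=\mu_0$ at the root and $\tilde\beta=\beta_e$ on every edge. The program is *sound* if, at every non-sink vertex of every run, $\mu\ge0$ and each open direction has an outgoing edge. It is *exactly sound* if this holds for all exact runs.

**Proposition 2.1.** Let $m\ge1$.

(a) There is an exactly sound program with $4m$ edges in which every exact run to the sink contains a non-sink vertex with $0<|f|\le0.7^m$ on $[-3,3]$.

(b) There is a sound program with $O(m^2+m\log(1/w))$ edges in which every run to the sink contains a non-sink vertex with $|f|\le0.7^m$ on $[-3,3]$. Its labels satisfy $\log(1/\beta_e)=O(m+\log(1/w))$.

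*Proof.* For $0<M\le100R$, the *diamond* $D(R,M)$ has an entry and an exit, both of height $0$. For each $\chi=\pm1$ they are joined by a two-edge path through a middle vertex of height $\chi$. The first edge has $\alpha=-\chi(2R+3M)$ and the second has $\alpha=\chi(3R/2+3M)$. All four edges have $\beta=R^2/(10^4w^8)$. The first condition in (2.5) holds.

Suppose a run enters with $|a|\le R$, and $0\le\mu\le2M$ throughout the diamond. By symmetry let it go up, so that $-2\epsilon M<a\le R$. At the middle vertex,
$$f(1+\epsilon)\le R-(1-\epsilon)(2R+3M)+2M(1+\epsilon)<0.$$
Hence the direction without an edge is not open. At the exit,
$$|a|\le R/2+2\epsilon M+\epsilon(4R+6M)\le2R/3.\tag{2.6}$$

(a) Concatenate $D(R_j,R_j)$ with $R_j=w^{15}(2/3)^j$ for $0\le j<m$. Let $\beta_j$ be the label in the $j$th diamond, and put $\mu_0=2\sum_j\beta_j$. Then $\sum_e\sqrt{\beta_e}=O(w^{11})$. In the $j$th diamond an exact run has
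$$0\le\mu\le2\sum_{i\ge j}\beta_i=O(w^7R_j).$$
By (2.6) it enters this diamond with $|a|\le R_j$, so the program is exactly sound. At the last middle vertex, $3R_{m-1}\le|f|\le7R_{m-1}$ on $[-3,3]$.

(b) Concatenate rounds $i=0,\dots,m-1$. In round $i$ put $M=w^{14}0.7^i$, and let $\mu_0=1.5w^{14}$. We show that each round starts at height $0$ with
$$M\le\mu\le2M,\qquad|a|\le2w^4\sqrt M.\tag{2.7}$$
This holds at the root.

The round begins with the diamonds $D(R,M)$ for $R=2w^4\sqrt M(2/3)^j$, $j=0,1,\dots$, continued as long as $R\ge M/100$. There are $O(i+\log(1/w))$ of them. Together they lower $\mu$ by less than $M/500$, and by (2.6) they leave $|a|\le M/100$.

The round ends with a test of $\mu$. For each $\chi=\pm1$ there is a path with heights $0,\chi,2\chi,\chi,0$ to the end of the round. Its first three edges have $\beta=M^2/w^8\le w^6M$ and, respectively,
$$\alpha=-1.5\chi M,\qquad-5\chi M,\qquad-\chi M.$$
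Its last edge has $\beta=0.7M$. There is also a shortcut, with $\beta=0.2M$, from its first vertex of height $\chi$ to the end of the round. The last edge and the shortcut have $\alpha=w^4\sqrt\beta$.

Take $\chi=1$; the other case is symmetric. Before the final edge of the round we have $0.99M\le\mu\le2M$. After the first edge of the test, $|a+1.5M|\le0.011M$.

- If the run takes the shortcut, then $f(1-\epsilon)<0$, so $\mu<1.52M$.
- If it goes up, then $f(1+\epsilon)>0$, so $\mu>1.48M$. At the next two vertices $a\le-6M$, so the upward direction is not open.

In both cases the round ends with $0.7M\le\mu\le1.4M$ and
$$|a|\le(1+\epsilon)w^4\sqrt{0.7M}+8M\le2w^4\sqrt{0.7M}.$$
This is (2.7) for the next round, and soundness follows.

Each round contributes $O(\sqrt M)$ to $\sum_e\sqrt{\beta_e}$, so this sum is $O(w^7)$ and (2.5) holds. At the start of the last test, $|f|\le7M\le0.7^m$ on $[-3,3]$. The bound on $\log(1/\beta_e)$ is immediate from the labels. ∎

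### 2.3 Realizing a program by CD

Fix a program with $N$ edges. The position $Y$ will be stored in a pair of coordinates called the *probe*. Each edge has a *sensor*, which turns on when the probe reaches the height of the head of that edge. The sensor sets a *latch*, and the latch turns on a *relay*. The relay disables the current sensors, enables the next ones, and closes a *valve*. Closing the valve applies the correction to $f$.

Put
$$\bar y=t_0+\tfrac12,\qquad r=1-\tfrac\kappa2,\qquad Q=gw^2\big(\tfrac2\kappa-1\big),\qquad T_e=\sqrt{g\beta_e/\gamma},\qquad X_e=\frac{g|\alpha_e|}{10\gamma T_e}.$$
By (2.5), $X_e=\Theta(w^4)$. The valve of $e$ is joined to the probe by a *link* of length $d_e$ and weight $u_e=T_e^{1/d_e}/g$. We use one of two choices.

- *Short links:* $d_e=1$.
- *Long links:* $d_e$ is the largest integer with $T_e^{1/d_e}\le w^6$. Then $gu_e>w^{12}$. We use this choice only when $N\le1/w$ and all $d_e\le1/w$.

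In both cases $u_e\le w^6$, $\sum_eu_e\le w^5$ and $d_e\le1/w$.

The coordinates are listed below, where $e=(v,v')$ ranges over the edges. They are updated from the top row to the bottom row, and from left to right within a row.

| coordinates | name | rest value $\bar x_i$ | rest input $\bar c_i$ |
|---|---|---|---|
| $z_{e,1},\dots,z_{e,d_e}$ | link, with valve $z_e=z_{e,1}$ | $X_e$ | $1+X_e/g$ |
| $o,\ o'$ | starter | $0$ | $r_0\bar y/w+w\bar y$ and $r_0\bar y/w^2$ |
| $y,\ y'$ | probe | $\bar y$ | $1+t_0+1/(2\gamma)$ |
| $l'_e,\ l_e$ | latch | $t_0$ | $1+t_0-w^{12}$ |
| $q_e$ | relay | $0$ | $1-w^2$ |
| $s_e$ | sensor | $0$ | $1-w^5\chi_eH(v')-wQ\,\mathbf 1_{v\ne\mathrm{root}}$ |

The symmetric matrix $W^0$ has the following nonzero entries:
$$\begin{aligned}
&W^0(y,y')=r_0,\qquad W^0(o,y)=w,\qquad W^0(o,o')=-w,\\
&W^0(z_{e,j},z_{e,j+1})=u_e,\qquad W^0(z_{e,d_e},y)=-\operatorname{sgn}(\alpha_e)\,u_e,\\
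&W^0(s_e,y)=10\chi_ew^5,\qquad W^0(s_e,s_{e'})=-10\chi_e\chi_{e'}w^5\quad(e\ne e'),\\
&W^0(s_e,l_e)=w^6,\qquad W^0(l_e,l'_e)=r,\qquad W^0(l_e,q_e)=w^2,\qquad W^0(q_e,z_e)=-w,\\
&W^0(q_e,s_{e'})=\begin{cases}w&\text{if $e'$ leaves the head of $e$},\\-w&\text{if $e'$ leaves the tail of $e$}.\end{cases}
\end{aligned}$$
Set $h^0=\bar c-W^0\bar x$ and $Y=10(y-\bar y)$. The number $r_0$ is chosen below. We call $(W,h)$ *admissible* if $W$ is symmetric and
$$|W_{ij}-W^0_{ij}|\le w^{20}|W^0_{ij}|\quad\text{for all }i,j,\qquad\|h-h^0\|_\infty\le w^{20}.$$

For a set $E$ of edges we define an affine function $f_E$, the *drift*. Given $Y$, set $y=\bar y+Y/10$. Set $o$, all sensors, the relays of edges outside $E$, and the valves of edges in $E$ to zero. Let the other link coordinates solve their linear equations $x_i=g(c_i-1)$. Compute $y'$, and then a new value $y^+$ of $y$, by the linear rule $t_0+\gamma(c_i-1-t_0)$. Then put
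$$f_E(Y)=10(y^+-y).$$
For $(W^0,h^0)$ we have $f_\emptyset(0)=0$. The slope of $f_\emptyset$ is $(\gamma r_0)^2-1+O(\sum_eu_e^2)$, where the last term does not depend on $r_0$. We choose $r_0>0$ so that this slope equals $\mu_0$. Then $\gamma r_0=1+O(w^{11})$.

**Proposition 2.2.** For admissible data, the functions $f_E$ along any path from the root obey rules 1 and 3 of Definition 2.2. If the links are short and $W=W^0$, their slopes obey the conditions for an exact run.

*Proof.* The link equations are uniformly diagonally dominant, so the perturbation changes the coefficients of $f_\emptyset$ by $O(w^{20})$. This gives rule 1.

On a link, with or without its valve, the matrix $I-gW$ is tridiagonal with determinant $1+O(d_ew^{12})$. The corner entry of its inverse is the product of the entries of $gW$ along the link, divided by this determinant. Put $\hat T=-\operatorname{sgn}(\alpha_e)T_e$. For $e\notin E$ the equilibrium value of the valve is therefore
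$$z_e=X_e+O(w^{20})+(1+O(w))\,\hat T\,Y/10.$$
Replacing this value by $0$ changes the input of $y$ by $-(1+O(w))\hat Tz_e/g$. None of these error terms depends on $Y$. Multiplying by $10\gamma$ gives
$$f_{E\cup\{e\}}(Y)-f_E(Y)=(1+O(w))\alpha_e-(1+O(w))\beta_eY.$$
Slopes do not depend on $h$. When $d_e=1$ and $W=W^0$, the slope changes by exactly $-\gamma T_e^2/g=-\beta_e$. ∎

An edge $e$ *fires* in the first sweep $k_e$ with $q_e>0$. CD *stalls* at a non-sink vertex $v$ if the edges that ever fire form a path from the root to $v$, and $|Y^k-H(v)|<\epsilon$ from the last firing on (from $k=1$ if $v$ is the root).

In the next two propositions the data are admissible, and one of the following holds:

- the program is sound;
- the program is exactly sound, the links are short and $W=W^0$. In this case "run" means exact run.

**Proposition 2.3.** CD either stalls or fires, in order, the edges of a run that ends at the sink and has the functions $f_E$. In the second case, let $v$ be a non-sink vertex of this run, with function $f$, and put
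$$n_v=\Big(3\max_{[-3,3]}|f|\Big)^{-1}.$$
Then at least $n_v$ consecutive iterates satisfy $|Y-H(v)|\le1/2$, and some later iterate is at distance at least $2$ from all of them.

*Proof.* We follow the iterates until $L=\lceil w^{-1/2}\rceil$ sweeps after the sink is reached. Write $\ell_e=l_e-t_0$ and $\ell'_e=l'_e-t_0$. We maintain the following conditions by induction on the updates.

- All coordinates are nonnegative, and $z_{e,j}\le2X_e$, $o\le2/w$, $o'\le2/w^2$.
- $\ell_e,\ell'_e\le3/\kappa$, $q_e\le3gw^2/\kappa$ and $s_e\le6gw^5$.
- Once updated, $y$ and $y'$ are within $0.3$ of $\bar y$.
- At most one sensor is nonzero, and the fired edges form a path from the root.

The estimates below for an update use these conditions only for earlier states, and they re-establish the conditions after the update. Under these conditions the perturbation of $(W^0,h^0)$ changes each input by $O(w^{19})$.

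*Step 1: the update rules.* In the first sweep $o=r_0\bar y/w+O(w^{19})$. From then on $o'=r_0\bar y/w^2+O(1)$. In all later sweeps the input of $o$ is therefore $O(w)$, and $o=0$.

In the first update of $y$, the term $wo$ compensates for $y'=0$. The links and sensors move the input of $y$ from its rest input by $O(w^9)$. Thus both probe coordinates are updated on the piece of slope $\gamma$ in (2.4), and
$$|Y^1|\le w,\qquad|Y^{k+1}-Y^k|\le w,\qquad|y'^k-y^k|\le w.\tag{2.8}$$

Link coordinates other than valves equal $X_e+O(w^6)$. For $e=(v,v')$, (2.3) and (2.4) give
$$\begin{aligned}
z_e&\leftarrow\big(X_e-gwq_e+O(w^6)\big)_+,\\
\ell'_e&\leftarrow\psi\big(r\ell_e-w^{12}+O(w^{19})\big),\\
\ell_e&\leftarrow\psi\big(r\ell'_e-w^{12}+w^6s_e+w^2q_e+O(w^{19})\big),\\
q_e&\leftarrow g\big(w^2(\ell_e-1)+O(w^5)\big)_+,\\
s_e&\leftarrow g\big(w^5\chi_e(Y-H(v'))+w(q_{\rm in}(v)-Q)-wq_{\rm out}(v)+O(w^6)\big)_+.
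\end{aligned}\tag{2.9}$$
Here $q_{\rm in}(v)$ and $q_{\rm out}(v)$ are the sums of the relays of the edges entering and leaving $v$, with the convention $q_{\rm in}(\mathrm{root})=Q$.

Since $\psi(u)\le1+u_+$, we always have $\ell_e,\ell'_e\le2/\kappa+O(w^4)$. Hence
$$q_e\le Q+O(w^5).\tag{2.10}$$
This also gives $s_e\le6gw^5$.

*Step 2: the latches.* We claim the following.

- (L1) As long as $s_e$ has never been positive, $\ell_e\le0$ and $q_e=0$.
- (L2) If $s_e\ge\epsilon w^5/16$ in $L$ consecutive sweeps, then $e$ has fired by the end of them.
- (L3) If $e$ fires, then $q_e=\Omega(w^2)$ from sweep $k_e+1$ on, $z_e=0$ from sweep $k_e+2$ on, and $q_e=Q+O(w^5)$ from sweep $k_e+L$ on.

Claim (L1) follows from (2.9) by induction, since $\psi(u)\le0$ for $u\le0$.

For $\ell\ge0$ put $\phi(\ell)=\psi(r\ell)=\min\{\gamma r\ell,1+r\ell\}$. On $(0,2]$ we have $\phi(\ell)/\ell\ge\min\{\gamma r,\frac12+r\}>1$. Since $s_e,q_e\ge0$, there is a constant $\theta>0$ such that
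$$\ell_e^k\ge w^{23/2}\quad\Longrightarrow\quad\ell_e^{k+1}\ge\min\{(1+\theta)\ell_e^k,\,2\}.\tag{2.11}$$
Under the hypothesis of (L2), the bound $\psi(u)\ge u$ gives $\ell_e^{k+1}\ge r^2\ell_e^k+\Omega(w^{11})$. So $\ell_e$ exceeds $w^{23/2}$ after $O(\log(1/w))$ sweeps. By (2.11) it reaches $2$ after $O(\log(1/w))$ more. This proves (L2).

When $e$ fires, $\ell_e\ge1-O(w^3)$. By (2.11), $\ell_e\ge1+\Omega(1)$ from the next sweep on. This gives the first two statements of (L3).

The function $\phi$ is increasing and concave. It fixes $2/\kappa$, has slope $r$ beyond that point, and satisfies $\phi(1/2)>1/2$. On $[1/2,\infty)$ it therefore shrinks the distance to $2/\kappa$ by a constant factor. Each latch update differs from $\phi$ by $O(w^4)$. Hence $\ell_e=2/\kappa+O(w^4)$ from sweep $k_e+L$ on, which completes (L3).

*Step 3: one stage.* The *stage* of a vertex $v$ starts at sweep $1$ if $v$ is the root, and at sweep $k_e+L$ if $v$ was entered through $e$. It ends at the next firing. We prove by induction that at the start of the stage:

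- the set $E$ of fired edges forms a run ending at $v$;
- no sensor of an edge outside $E$ has ever been positive;
- $|Y-H|\le\epsilon/4$, where $H=H(v)$.

This holds at the root by (2.8) and (2.9). Let $v$ be a non-sink vertex and $f=f_E$. By soundness, $f$ is nondecreasing.

Until the next firing, the sensors of edges that do not leave $v$ vanish. Indeed, either $q_{\rm in}=0$ or $q_{\rm out}=\Omega(w^2)$ at their tail. For an edge leaving $v$,
$$s_e=gw^5\big(\chi_e(Y-H)-1+O(w)\big)_+.\tag{2.12}$$

The valves of $E$ are zero. The vector $Z$ of the other link coordinates follows an affine recursion
$$Z^{j+1}-Z^*(Y^j)=J\big(Z^j-Z^*(Y^j)\big),\qquad\|J\|_\infty\le\tfrac12,$$
where $Z^*(Y)$ is the equilibrium used to define $f$. Equivalently,
$$Z^{j+1}-Z^*(Y^j)=(I-J)^{-1}J\,(Z^j-Z^{j+1}).$$
The right side telescopes, so its sum over any interval of the stage is $O(w^4)$ in the maximum norm. Summing the updates of $y$ gives, for $k<k'$ in the stage,
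$$\Big|\,Y^{k'}-Y^k-\sum_{j=k}^{k'-1}\Big(f(Y^j)+10\gamma\sum_eW(y,s_e)\,s_e^j\Big)\Big|\le w.\tag{2.13}$$
The error bound does not depend on $k'-k$.

*Step 4: leaving the stage.* If $|Y-H|<\epsilon$ forever, no sensor turns on and CD stalls. Otherwise let $k_1$ be the first sweep of the stage with $|Y-H|\ge\epsilon$. We treat $Y^{k_1}\ge H+\epsilon$; the other case is symmetric.

Apply (2.13) from the start of the stage to the first time $Y>H+\epsilon/2$. The sensors vanish on this interval, and the displacement exceeds $w$. Hence $f$ is positive at some point of $(-\infty,H+\epsilon/2]$, and so
$$f_*:=f(H+\epsilon/2)>0.$$
The upward direction is therefore open. By soundness an upward edge $e$ leaves $v$.

While $Y\ge H+\epsilon/2$, the downward sensor, if there is one, is zero, and every summand in (2.13) is at least $f_*$. By induction, until the next firing,
$$Y^{k'}\ge Y^k+(k'-k)f_*-w\qquad(k_1\le k\le k').\tag{2.14}$$
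So the downward sensor never turns on, and by (L1) only $e$ can fire next.

Unless $e$ fires earlier, $Y$ passes $H+1+\epsilon/8$. Then (2.12), (2.14) and (L2) make $e$ fire within $L$ sweeps. Conversely, $e$ fires only after $s_e$ has been positive. By (2.8), (2.12) and (2.14),
$$H+1-O(w)\le Y^{k_e}\le H+1+\epsilon/8+(L+1)w.$$

During the next $L$ sweeps, $Y$ stays within $\epsilon/4$ of $H+1$. By (2.9) and (2.10), the sensors leaving the head of $e$ stay zero during this time. By (L3), $s_e$ is zero from sweep $k_e+1$ on. All other sensors stay zero as before. With Proposition 2.2, this establishes the hypotheses of the next stage and the remaining conditions listed at the start of the proof.

*Step 5: the duration.* The sensors vanish from the start of the stage until $|Y-H|$ first exceeds $1/2$. By (2.13) this takes at least $n_v$ sweeps. During these sweeps the latch of the next edge has $\ell_e\le0$, whereas $\ell_e\ge2$ in sweep $k_e+L$. ∎

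**Proposition 2.4.** For fixed $W$, the admissible $h$ for which CD stalls form a set of Lebesgue measure zero.

*Proof.* Split this set into countably many Borel parts, according to the fired path and the first sweep $k_*$ in which the valve $z=z_e$ of its last edge is zero. Let $\mathbf e_z$ be the coordinate vector of $z$, and put
$$D=\mathbf e_z/g-W\mathbf e_z.$$
By Fubini's theorem it suffices to show that $h$ and $h+tD$, with $t\neq0$, cannot lie in the same part.

Suppose they do. The valve is updated before its neighbours, and before sweep $k_*$ it is on the linear piece of (2.3) in both trajectories. By induction, the two values of $z$ differ by $t$ and all other coordinates agree. Immediately after $z$ is updated in sweep $k_*$, the two states are equal.

By (2.9), $z=0$ in sweep $k_*$ requires $q_e=\Omega(w^3)$ in sweep $k_*-1$. This value has already set the sensors leaving the tail of $e$ to zero. By (L3), and because both trajectories stall, $z$ and all sensors remain zero forever.

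From then on the probe and the open link coordinates follow the same linear recursion in both trajectories. The only difference is a nonzero constant in the input of the coordinate that follows $z$ on the way to $y$. The couplings among these coordinates form a tree. After changing signs of coordinates, we may assume that these couplings and the constant are positive.

It follows that the difference $\Delta Y^j$ of the positions never changes sign, and that the two drifts differ by a nonzero constant $\Delta a$ of that same sign. Subtracting the two instances of (2.13) gives, for large $k<k'$,
$$\Big|\Delta Y^{k'}-\Delta Y^k-\sum_{j=k}^{k'-1}(\Delta a+\mu\,\Delta Y^j)\Big|\le2w.$$
Since $\mu\ge0$, the difference $\Delta Y^{k'}$ is unbounded. This contradicts stalling.

If the fired path is empty, the same argument applies from the first sweep with $D=\mathbf e_y$. ∎

### 2.4 Exponential lower bounds

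**Theorem 2.1.** Fix MCP with $\tau>1$ or SCAD with $\tau>2$. There is $c_0>0$ such that the following holds for every sufficiently large $p$ and every $\lambda>0$. In each part the design $A^0$ has $p$ unit columns and $O(p)$ rows, and $(A^0)^TA^0\succeq(\kappa/4)I$.

(a) There are $A=A^0$ and $x^\natural$, with $\|Ax^\natural\|_2=O(\lambda\sqrt p)$, such that for almost every $\xi$ with $\|A^T\xi\|_\infty\le c_0\lambda$, CD on $b=Ax^\natural+\xi$ has
$$K\ge2^{c_0p}.$$
Moreover, at least $2^{c_0p}$ iterates are at distance more than $\lambda/p$ from every stationary point.

(b) There are $A^0$ and $b^0$, with $\|b^0\|_2=O(\lambda\sqrt p)$, with the following property. Obtain $A$ by multiplying each entry of $A^0$ by an arbitrary factor in $[1-c_0,1+c_0]$ and renormalizing the columns. Then for almost every $\xi$ with $\|A^T\xi\|_\infty\le c_0\lambda$, CD on $(A,b^0+\xi)$ has
$$K\ge2^{c_0\sqrt p}.$$

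(c) There are $A^0$ and $b^0$, with $(A^0)^TA^0\preceq3I$ and $\|b^0\|_2=O(\lambda p^2)$, with the following property. Obtain $A$ by adding an arbitrary number in $[-p^{-30},p^{-30}]$ to each nonzero entry of $A^0$ and renormalizing the columns. Then for almost every $\xi$ with $\|A^T\xi\|_\infty\le p^{-30}\lambda$, CD on $(A,b^0+\xi)$ has
$$K\ge2^{c_0p^{1/3}}.$$

In particular, let $\xi\sim N(0,\sigma^2I)$ with $\sigma>0$, and let $\lambda\ge(2/c_0)\,\sigma\sqrt{\log p}$. Then the conclusions of (a) and (b) hold with probability at least $1-2/p$. By (2.2), on that event either $1-\nu$ is exponentially small or $\eta/\lambda$ is doubly exponentially large, in $p$ for (a) and in $\sqrt p$ for (b).

*Proof.* Take $\lambda=1$. We first realize $(W^0,h^0)$ by a design with three kinds of rows.

1. One common row has the entry $\sqrt{10w^5}$ in column $y$ and $-\chi_e\sqrt{10w^5}$ in each column $s_e$. It produces all couplings among $y$ and the sensors.
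2. For each other pair $i<j$ with $W^0_{ij}\ne0$, one row has $\sqrt{|W^0_{ij}|}$ in column $i$ and $-\operatorname{sgn}(W^0_{ij})\sqrt{|W^0_{ij}|}$ in column $j$.
3. Each column has a private row whose entry brings its norm to $1$.

The first two kinds contribute at most $1-\kappa/2+O(w)\le1-\kappa/4$ to each squared column norm. All rows but the common one have at most two nonzero entries. Hence
$$(A^0)^TA^0=I-W^0,\qquad\tfrac\kappa4I\preceq(A^0)^TA^0\preceq\big(2+10w^5(N+1)\big)I.$$
Let $b^0$ be the vector supported on the private rows with $(A^0)^Tb^0=h^0$. The entries of $h^0$ are $O(1)$, except for the two starter entries, which are $O(w^{-2})$. So $\|b^0\|_2=O(\sqrt p+w^{-2})$.

To obtain exactly $p$ columns, we append orthonormal columns, each on its own new row. These coordinates stay zero.

Now multiply the entries of $A^0$ by factors within $w^{23}$ of $1$, and renormalize. Each nonzero off-diagonal entry of $A^TA$, and each entry of $A^Tb^0$, is a single product. It therefore changes by a relative amount $O(w^{23})$. If also $\|A^T\xi\|_\infty\le w^{21}$, the resulting $(W,h)$ is admissible.

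The private rows give $A$ full column rank, so the affine map $\xi\mapsto h$ is onto. By Proposition 2.4, CD stalls only for a null set of $\xi$. For all other $\xi$, Propositions 2.1 and 2.3 give
$$K\ge\tfrac13\,0.7^{-m}\tag{2.15}$$
in each of the following three settings.

(a) Fix a small constant $w$. Use Proposition 2.1(a) with short links and $m=\Theta(p)$. Take $A=A^0$ and $x^\natural=(A^TA)^{-1}h^0$. Then $Ax^\natural$ gives the same $h^0$ as $b^0$ and has no larger norm. Now (2.15) is the bound on $K$.

Consider the iterates counted in Step 5 of Proposition 2.3, at the vertex given by Proposition 2.1(a). By (2.9), at such an iterate the inputs of $o$, the sensors, the unfired relays and the fired valves lie inside $[-1,1]$ with margin $\Omega(w^5)$. The inputs of the probe and of the other link coordinates lie inside their linear pieces with at least this margin.

Moving a distance at most $1/p$ changes each input by at most $p^{-1/2}$, which is below the margin for large $p$. A stationary point within that distance would therefore satisfy the equations defining $f_E$, with $y^+=y$. This would give a zero of $f_E$ in $[-3,3]$, which Proposition 2.1(a) excludes.

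(b) Fix a small constant $w$. Use Proposition 2.1(b) with short links. There are $O(m^2)$ coordinates, so we can take $m=\Theta(\sqrt p)$.

(c) Use Proposition 2.1(b) with long links and $w=m^{-3}$. Then $N=O(m^2)$ and $d_e=O(m)$, and both are at most $1/w$ for large $m$. There are $O(m^3)$ coordinates, so we can take $m=\Theta(p^{1/3})$, which gives $w=\Theta(1/p)$. Every nonzero entry of $A^0$ has modulus $\Omega(w^6)$. An additive change of at most $p^{-30}$ is thus a relative change of at most $w^{23}$. Also $p^{-30}\le w^{21}$. ∎

The examples extend to sparse problems with far fewer rows than columns. Append any number of unit columns supported on new rows. Under the same bound on $\|A^T\xi\|_\infty$ their coefficients stay zero, and the lower bounds hold with $p$ denoting the size of the original block.

### 2.5 A matching upper bound

The order $2^{\Omega(p)}$ in the second statement of Theorem 2.1(a) cannot be increased.

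**Theorem 2.2.** Let $A$ have unit columns and satisfy $A^TA\succeq\omega I$ with $\omega>0$. Let $b\sim N(b^0,\sigma^2I)$. Fix $B>0$, $\delta\in(0,1)$ and $0<\varrho\le\lambda$, and put $R=2B/\sqrt\omega+\lambda$. With probability at least $1-\delta-\mathbb P(\|b\|_2>B)$, the number of $k\ge1$ for which $x^k$ is at distance more than $\varrho$ from every stationary point is at most
$$\frac{16\,\gamma^3B^2R^2}{\omega\,\sigma^2\delta^2\varrho^2}\;p^5\,49^p.$$

*Proof.* Let $\Psi(c)=c-WS(c)$, with $S$ applied coordinatewise. If $\Psi(c)=h$, then $S(c)$ is stationary. Let $c^k$ be the vector of inputs used in sweep $k+1$. Then $x^{k+1}=S(c^k)$ and, as in [8],
$$\|\Psi(c^k)-h\|_2\le p\,\|x^{k+1}-x^k\|_2.$$
If $\|b\|_2\le B$, then $F(x^k)\le F(0)$ gives $\|x^k\|_2\le2B/\sqrt\omega$. Hence $c^k\in[-R,R]^p$.

This cube is a union of at most $7^p$ boxes $P$ on which $\Psi$ is affine. The boundary of each $\Psi(P)$ lies in at most $2p$ hyperplanes, also when $\Psi(P)$ has empty interior. The vector $h$ is Gaussian with covariance at least $\sigma^2\omega I$. So it lies within distance $t$ of a given hyperplane with probability at most $t/(\sigma\sqrt\omega)$. Take
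$$t=\frac{\delta\sigma\sqrt\omega}{2p\,7^p}.$$
With probability at least $1-\delta$, the closed ball of radius $t$ about $h$ meets none of these boundaries.

Suppose $c^k\in P$ and $\|\Psi(c^k)-h\|_2=\vartheta t$ with $0<\vartheta\le1$. Then the ball meets $\Psi(P)$, and so it is contained in $\Psi(P)$. Choose $c'\in P$ with $\Psi(c')=h-(\Psi(c^k)-h)/\vartheta$. The point
$$c^*=\frac{c^k+\vartheta c'}{1+\vartheta}$$
satisfies $\Psi(c^*)=h$, and $\|x^{k+1}-S(c^*)\|_2\le2\gamma\vartheta R\sqrt p$.

Consequently, if $x^{k+1}$ is farther than $\varrho$ from all stationary points, then
$$\|x^{k+1}-x^k\|_2\ge\frac{t\varrho}{2\gamma Rp^{3/2}}.$$
By (2.1), $\sum_k\|x^{k+1}-x^k\|_2^2\le\gamma B^2$. The bound follows. ∎

## 3 Conclusion

The linear rate of CD for MCP/SCAD penalized least squares cannot be improved to a polynomial bound on the number of sweeps, even with high probability over the noise and with the smallest singular value of the design bounded below. Under Gaussian noise and polynomially bounded scale ratios, the worst-case number of sweeps spent away from the stationary points is $2^{\Theta(p)}$. Superpolynomial settling times persist when the design is perturbed as well.

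Our examples use cyclic order and the starting point zero, and our perturbations of the design preserve its zero entries. We do not know whether perturbing every entry gives a polynomial bound, or whether the exponents $1/2$ and $1/3$ in Theorem 2.1 are optimal.
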